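\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}

\title{Adam can create heavy tails:\\ power laws from bounded steps in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy tails in the iterates of a stochastic optimizer are usually traced to heavy-tailed gradient noise, or to multiplicative noise that occasionally expands the iterate by a constant factor. Adam takes bounded steps, and it has been suggested that it suppresses heavy tails. We show that it can create them. For all decay parameters $0\le\beta_1<\sqrt{\beta_2}<1$ and every $\alpha>0$, we construct a ridge regression problem with bounded covariates, Gaussian labels and a positive definite quadratic penalty. On this problem, SGD with a small step size has sub-Gaussian stationary behaviour, while Adam has stationary tail exponent exactly $\alpha$ \emph{at every learning rate}. The example follows from a general formula for the exponent in terms of the mean field of Adam. The power law is produced by long runs of small steps along an unstable outward ray of that field.
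\end{abstract}

\section{Introduction}

A stochastic optimizer with fixed hyperparameters is a Markov chain, and the tail of its stationary distribution measures how far it strays from a minimizer. Hodgkinson and Mahoney \cite{HM} showed that this tail is often a power law even when the data are light-tailed. Their criteria ask that a single step enlarge the iterate by a constant factor with positive probability. For linear regression with SGD, they distinguish three regimes: light tails when every step contracts, heavy tails from multiplicative noise, and heavy tails inherited from additive noise.

Adam \cite{KB} is not covered by this classification. When $\beta_1<\sqrt{\beta_2}$ its steps are uniformly bounded, so it never enlarges a large iterate by a constant factor. It is suggested in \cite[\S4]{HM} that the geometric averaging in Adam can prevent heavy-tailed fluctuations, and the distributions of steps in \cite[Appendix B]{HM} point the same way. One might hope to complete the theory with a theorem to this effect, at least when every sample loss is a strongly convex quadratic and the learning rate is small. We show that no such theorem holds.

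\paragraph{Main Contributions.}
In \S\ref{sec:model}, we associate to Adam a vector field describing its motion far from the minimizer. In \S\ref{sec:linear}, we give our main example (Theorem~\ref{thm:main}). It is a ridge regression problem on which SGD contracts at every step, yet Adam has a power law with any prescribed exponent. The exponent does not depend on the learning rate. In particular, the stationary expected loss can be infinite at every learning rate. In \S\ref{sec:general}, we identify the mechanism and compute the exponent for a general class of problems (Theorem~\ref{thm:general}; see Table~\ref{tab}). Consequences and limitations are discussed in \S\ref{sec:disc}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Mean field of Adam} & \textbf{Stationary distribution}\\
\hline
All trajectories tend to zero & all moments finite\\
Repelling outward ray, $\Omega'(0)>\rho(0)$ & tail $t^{-\alpha+o(1)}$, with $\alpha=\Omega'(0)/\rho(0)-1$\\
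Repelling outward ray, $\Omega'(0)<\rho(0)$ & does not exist\\
\hline
\end{tabular}
\caption{\label{tab}Regimes of Theorem~\ref{thm:general}. Here $\rho(0)$ is the speed along the ray and $\Omega'(0)$ is the rate of angular repulsion from it.}
\end{table}

\paragraph{Related Work.}
Power laws for SGD on least squares were derived from Kesten's theory in \cite{HM,GSZ} and refined in \cite{DM}. In the rotation-invariant setting of \cite{DM}, the exponent tends to infinity as the step size tends to zero. Recent work on tails and Adam gives convergence guarantees under heavy-tailed gradient noise \cite{Pang,Phase}, or high-probability guarantees sharper than those of SGD \cite{JLZ}. We know of no earlier proof that Adam has a stationary power law on a strongly convex problem with light-tailed data.

Several of our ideas have precedents. That Adam underweights rare large gradients is the basis of the non-convergence examples of Reddi, Kale and Kumar \cite{RKK}; see also \cite{Zhang}. Our mean field is the large-scale limit of the Adam vector field of Dereich and Jentzen \cite{DJ}. Passing from such a limit to stability of a chain is the fluid-limit method \cite{Fort}. The closest precedent for the mechanism is noise-induced stabilization \cite{AKM,HMat}, in which additive noise knocks a planar polynomial flow off an explosive ray and leaves a polynomially decaying invariant law. Long stays near unstable equilibria are studied in \cite{BP}. Bounded increments are also known to give power laws when the drift vanishes at infinity \cite{DKW}, but the drift in our example does not vanish. What is new here is the realization of an unstable outward ray by Adam with convex sample losses, and the exact exponent for the discrete algorithm with its memory.

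\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\xi\|_N=(\E|\xi|^N)^{1/N}$. Squares, roots and quotients of vectors are coordinatewise. The positive constants $c,C$ may change from line to line. Proofs are in the appendices.

\section{Adam as a Markov chain}\label{sec:model}

Let $(A_k,b_k)$ be independent copies of a random matrix and vector $(A,b)$, and let the stochastic gradient be $g_k=A_kW_k-b_k\in\R^d$. Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and $\eta,\varepsilon>0$. Adam is the recursion
\begin{equation}\label{eq:adam}
\begin{gathered}
m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,\\
W_{k+1}=W_k-\eta u_k,\qquad u_k=\frac{m_{k+1}}{\sqrt{v_{k+1}}+\varepsilon}.
\end{gathered}
\end{equation}
We omit the bias corrections, which tend to one and do not affect stationary distributions.

Let $\Hh$ be the Hilbert space of real sequences $g=(g_0,g_1,\dots)$, read as gradient histories with the latest entry first. Put
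\[
\|g\|_\Hh^2=(1-\beta_2)\sum_j\beta_2^jg_j^2,\qquad \mu(g)=(1-\beta_1)\sum_j\beta_1^jg_j,\qquad U(g)=\frac{\mu(g)}{\|g\|_\Hh},
\]
with $U(0)=0$. The functional $\mu$ has norm $\Gamma=(1-\beta_1)[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. The pairs $(\mu(g),\|g\|_\Hh^2)$ are exactly the pairs $(m,v)$ with $|m|\le\Gamma\sqrt v$. Hence $Z_k=(W_k,m_k,v_k)$ is a Feller chain on the closed set
\[
\mathcal S=\{(w,m,v):\ |m_i|\le\Gamma\sqrt{v_i}\text{ for all }i\},
\]
which contains the usual initial states $(w,0,0)$. \emph{Each coordinate of $W_k$ moves by at most $\eta\Gamma$ per step.} We write $W_\infty$ for the weights under a stationary distribution.

When $|W_k|$ is large, its direction barely changes within the memory of the algorithm, and $b$ and $\varepsilon$ are negligible. This suggests the \emph{mean field}
\[
F(w)=-\E\,U(A_0w,A_1w,A_2w,\dots),
\]
where $U$ acts on each coordinate separately. We use the following standing assumption.
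\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $A$ is bounded, $b$ has all moments, and $\Pp((Aw)_i=0)=0$ for all $i$ and all $w\ne0$.
\end{enumerate}
Then $F$ is bounded, odd, homogeneous of degree zero, and smooth away from the origin (Appendix~\ref{app:A}). It does not depend on $\eta$ or $\varepsilon$. We let $\Phi_s$ be the flow of the Lipschitz field $|w|F(w)$, which is a time change of $\dot w=F(w)$.

\section{The linear case}\label{sec:linear}

Consider ridge regression with a penalty matrix $Q$ and one sample per step:
\begin{equation}\label{eq:ridge}
\mathcal L(w;X,Y)=\tfrac12(Y-\langle X,w\rangle)^2+\tfrac12\langle w,Qw\rangle .
\end{equation}
Here $A=XX^\top+Q$ and $b=XY$.

\begin{theorem}\label{thm:main}
Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $\alpha>0$. There exist a dimension $d$, a bounded random vector $X\in\R^d$ and a positive definite matrix $Q$ such that the following hold for \eqref{eq:ridge}, with $Y\sim\mathcal N(0,1)$ independent of $X$.
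\begin{enumerate}[leftmargin=*]
\item For every step size $0<\gamma\le1/\operatorname{ess\,sup}\|A\|$, each step of SGD is a strict contraction, and its stationary distribution has tail at most $Ce^{-ct^2}$.
\item For every $\eta>0$ and $\varepsilon>0$, Adam has a stationary distribution, and every stationary distribution satisfies
\[
\Pp(|W_\infty|>t)=t^{-\alpha+o(1)}\qquad\text{as }t\to\infty.
\]
\end{enumerate}
\end{theorem}

The problem is built as follows. Let $d=2K$, and view $w=(w^1,\dots,w^K)$ as $K$ copies of a planar vector, with mean $\bar w\in\R^2$. Let $\Pi$ be the plane on which all copies agree. The orthogonal projection $\Delta$ onto $\Pi^\perp$ is given by $\Delta(w)^l=w^l-\bar w$.

Draw $\varphi$ uniformly from $[0,2\pi)$ and put $r=(\cos\varphi,\sin\varphi)$. Given $\varphi$, draw independent signs $s=(s_1,s_2)$ with mean $\delta D(\varphi)$, for a function $D$ specified in \eqref{eq:D}. Independently, draw $I$ uniformly from $\{1,\dots,K\}$ and $\zeta$ uniformly from $[-1,1]^{2K}$. Set
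\begin{equation}\label{eq:design}
X=K^{-1/2}x,\qquad x^l=s+K\mathbf 1\{l=I\}(r-s)+K^{-2}\zeta^l,\qquad Q=\vartheta^{-2}\Delta+K^{-2}\mathrm{Id}.
\end{equation}
We take $\delta$ small, then $K$ large, then $\vartheta$ small.

The penalty holds the copies together. On $\Pi$, all copies but one receive approximately the gradient $s\langle r,\bar w\rangle$, whose signs we are free to design. The remaining copy receives a large correction, which makes the sample loss convex. Adam caps the effect of this correction, and each copy receives it only once in $K$ steps on average. Identifying $\R^2$ with $\mathbb C$, we obtain in the limit $K\to\infty$ the field
\begin{equation}\label{eq:petal}
\delta\,(e^{3\mathrm i\theta}-ae^{\mathrm i\theta})\qquad\text{at }\bar w=e^{\mathrm i\theta},
\end{equation}
for any chosen $a\in(-1,1)$. Its trajectories off the axes are petals, which leave the origin along the horizontal axis and return along the vertical one. On the horizontal axis they escape to infinity.

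\section{Power laws for general mean fields}\label{sec:general}

Return to \eqref{eq:adam} under (A1). Let $\Pi$ be a plane with orthonormal basis $e_1,e_2$, let $\Delta$ be the orthogonal projection onto $\Pi^\perp$, and put $y(w)=\langle e_2,w\rangle$. The following conditions describe a repelling outward ray.
\begin{enumerate}[label=(A\arabic*),start=2,leftmargin=*]
\item \emph{The plane attracts.} For all $w\neq0$ and $s\ge0$,
\[
\frac{|\Delta(\Phi_sw)|}{|\Phi_sw|^{3/5}}\le Ce^{-cs}\frac{|\Delta(w)|}{|w|^{3/5}}.
\]
\item \emph{The axis points outward and repels.} Let $\rho(\theta)$ and $\Omega(\theta)$ be the radial and angular components of $F$ on $\Pi$, at angle $\theta$ from $e_1$; both have period $\pi$. Then $\rho(0)>0$, $\Omega(0)=0$ and $\Omega'(0)>0$. Moreover, for some $0<\theta_1<\theta_2<\pi$, we have $\Omega>0$ on $(0,\theta_1]$, $\Omega<0$ on $[\theta_2,\pi)$, and $\rho<0$ on $[\theta_1,\theta_2]$.
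\item \emph{The unstable coordinate decouples and is noisy.} We have $y(DF(e_1)h)=0$ for $h\perp\Pi$. The stationary sequence $\xi_k^*=y(U(A_ke_1,A_{k-1}e_1,\dots))$ has $\sigma^2:=\sum_{k\in\mathbb Z}\E\xi_0^*\xi_k^*>0$.
\item \emph{The axis is accessible.} For every compact $\mathcal K\subset\mathcal S$ and every $R_0$, there are $M$ and $p_0>0$ such that, from any state in $\mathcal K$, the following has probability at least $p_0$: $R:=|W_M|\ge R_0$, the distance from $W_M$ to $\R e_1$ is at most $\sqrt R$, and $|v_M|_1\le R^{10}$.
\end{enumerate}
When $d=2$, condition (A2) and the first half of (A4) are vacuous.

\begin{theorem}\label{thm:general}
Assume \textup{(A1)}, and let $\eta,\varepsilon>0$.
\begin{enumerate}[leftmargin=*]
\item If $\Phi_sw\to0$ for every $w$, then Adam has a stationary distribution, and $W_\infty$ has all moments under every stationary distribution.
\item Assume instead \textup{(A2)--(A5)}, and put
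\[
\alpha=\frac{\Omega'(0)}{\rho(0)}-1 .
\]
If $\alpha>0$, then Adam has a stationary distribution, and every stationary distribution satisfies $\Pp(|W_\infty|>t)=t^{-\alpha+o(1)}$. If $\alpha<0$, there is no stationary distribution.
\end{enumerate}
\end{theorem}

The formula has a simple heuristic explanation. While the radius grows by a factor $t$ along the axis, the angle to the axis grows by a factor $t^{\alpha+1}$. Noise spreads the initial angle, so a fraction of about $t^{-\alpha-1}$ of the excursions reach radius $t$. Since steps are bounded, each of these lasts for a time of order at least $t$.

For the field \eqref{eq:petal}, $\rho=\delta(\cos2\theta-a)$ and $\Omega=\delta\sin2\theta$. Thus $\alpha=(1+a)/(1-a)$, which takes every positive value.

\section{Discussion}\label{sec:disc}

\paragraph{Steps do not reveal tails.}
The neural network experiments in \cite[Appendix B]{HM} estimate exponents from $|W_{k+1}-W_k|$, using the fact that heavy-tailed steps imply heavy-tailed weights. The converse fails as badly as possible. In Theorem~\ref{thm:main} the steps are bounded and the exponent of the weights is arbitrarily small.

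\paragraph{The learning rate.}
In the regime of Theorem~\ref{thm:general}(2), lowering the learning rate does not change the exponent. When $\alpha<2$, the stationary expected loss in Theorem~\ref{thm:main} is infinite for every $\eta$. We do not estimate the radius at which the power law sets in, and we expect the tail to carry very little mass when $\eta$ is small.

\paragraph{Mixing.}
The chains in \cite[Theorem 1]{HM} are geometrically ergodic, and ours are not. From a fixed initial state, $|W_k|\le|W_0|+\eta\Gamma\sqrt d\,k$. The total variation distance to any stationary distribution is therefore at least $k^{-\alpha+o(1)}$.

\paragraph{Limitations.}
As in \cite{RKK}, the problem is chosen after $(\beta_1,\beta_2)$. Its dimension is large and not explicit, and its penalty, unlike that in \cite{HM}, is not a multiple of the identity. We do not prove uniqueness of the stationary distribution or regular variation of its tail.

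\section{Conclusion}
Bounded steps, light-tailed data, strong convexity of every sample loss and a small learning rate do not together guarantee any fixed stationary moment for Adam. A classification of tails that includes adaptive optimizers must account for the geometry of their mean fields as well as the size of a single step.

\appendix

\section{Mean-field estimates}\label{app:A}

For $g,g'\in\Hh$ with $g'\ne0$, the triangle inequality gives
\begin{equation}\label{eq:lip}
\left|\frac{\mu(g)}{\|g\|_\Hh+\varepsilon}-U(g')\right|\le\Gamma\,\frac{2\|g-g'\|_\Hh+\varepsilon}{\|g'\|_\Hh}.
\end{equation}
The same bound with $\varepsilon=0$ holds for $|U(g)-U(g')|$. The $j$th derivative of $U$ has norm at most $C_j\|g\|_\Hh^{-j}$.

\begin{lemma}\label{lem:neg}
Let $g$ have i.i.d.\ entries with $\Pp(|g_0|\le\iota)\le\beta_2^N$. Then $\E\|g\|_\Hh^{-N}\le C(\iota,N,\beta_2)$. This remains true if one fixed entry is replaced arbitrarily and the others are perturbed arbitrarily by at most $\iota/2$.
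\end{lemma}
\begin{proof}
Let $J$ be the first index, other than the replaced one, with $|g_J|>\iota$. Then $\|g\|_\Hh^{-N}\le C\beta_2^{-NJ/2}$, while $\Pp(J\ge k)\le\beta_2^{N(k-1)}$.
\end{proof}

Under (A1), compactness of the sphere gives $\sup_{i,|w|=1}\Pp(|(Aw)_i|\le\iota)\to0$ as $\iota\to0$. Hence, for every $N$,
\begin{equation}\label{eq:neg}
\E\,\|((A_jw)_i)_{j\ge0}\|_\Hh^{-N}\le C_N|w|^{-N}.
\end{equation}
The perturbed form of Lemma~\ref{lem:neg} justifies differentiation under the expectation, so $F$ is smooth away from zero. By \eqref{eq:lip}, $|F(w')-F(w)|\le C|w'-w|/|w|$ for all $w'$ and all $w\ne0$.

\paragraph{Blocks.} Fix $S\ge1$ and $N_0\geq 10$. Start the chain from $(w,m,v)$ with $R=|w|$ large. A \emph{block} consists of the next
\[
n=n(w)=\Big\lceil\eta^{-1}\int_0^S|\Phi_sw|\,ds\Big\rceil
\]
steps. Let $w_k$ be the solution of $\dot w=F(w)$ at time $\eta k$. Since $F$ is bounded, $n\asymp R$, $|w_k|\asymp R$ for $k\le n$, and $w_n=\Phi_sw+O(1)$. Since steps are bounded, $|W_k|\le CR$ for $k\le n$. Asymptotic notation refers to $R\to\infty$ and is uniform over the initial states considered. Constants may depend on $S,N_0,\eta,\varepsilon$ unless stated otherwise.

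\begin{lemma}\label{lem:track}
Assume \textup{(A1)} and $|v|_1\le R^{N_0}$. For every $N\ge2$,
\[
\max_{k\le n}\|W_k-w_k\|_N=O(\sqrt R\log R).
\]
In particular, the event $\mathcal E=\{\max_{k\le n}|W_k-w_k|\le R^{0.55}\}$ fails with probability $O(R^{-N})$ for every $N$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log^2R\rceil$ and $E_k=W_k-w_k$. For $k\ge\ell$, write $k'=k-\ell$. Let $\mathbf A^k$ be the sequence $A_k,\dots,A_{k'}$, continued by fresh independent copies of $A$ drawn at time $k$. Let $\mathcal F_k$ be generated by everything drawn before time $k$. Then $W_{k'}$ is $\mathcal F_{k'}$-measurable, and $\mathbf A^k$ is an i.i.d.\ sequence independent of $\mathcal F_{k'}$. Set $\xi_k(w')=U(\mathbf A^kw')+F(w')$, and define $r_k$ by
\begin{equation}\label{eq:dec}
u_k=-F(W_{k'})+\xi_k(W_{k'})+r_k .
\end{equation}

Represent the initial $(m,v)$ by histories in $\Hh$. In each coordinate, the true gradient history at step $k$ differs from $\mathbf A^kW_{k'}$ in $\Hh$-norm by at most
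\[
C\ell+B_k+C\beta_2^{\ell/2}R^{N_0}.
\]
Here $B_k$ is the norm of the history of the $b_j$, whose moments are bounded uniformly in $k$. Choose $c_0$ with $|w_k|\ge2c_0R$ for all $k\le n$. On $\{|W_{k'}|\ge c_0R\}$, apply \eqref{eq:lip}, then \eqref{eq:neg} conditionally on $\mathcal F_{k'}$, and the Cauchy--Schwarz inequality. On the complement, use that $r_k$ is bounded. This gives
\begin{equation}\label{eq:rem}
|r_k|\le r_k'+C\mathbf 1\{|E_{k'}|\ge c_0R\},\qquad\|r_k'\|_N\le C\ell/R .
\end{equation}

The variable $\xi_k(W_{k'})$ is bounded, $\mathcal F_{k+1}$-measurable, and centred given $\mathcal F_{k'}$. These variables are therefore martingale differences along each residue class modulo $\ell+1$. By Burkholder's inequality, their partial sums have $L^N$ norm $O(\sqrt{R\ell})$.

Finally, $w_{k+1}=w_k+\eta F(w_k)+O(1/R)$ and $|F(W_{k'})-F(w_k)|\le C(|E_{k'}|+\ell)/R$. The first $\ell$ steps contribute $O(\ell)$ to $E_k$. Summing, we get
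\[
\|E_k\|_N\le C\sqrt{R\ell}+\frac CR\sum_{j<k}\|E_j\|_N .
\]
Gronwall's inequality gives the first claim. Markov's inequality and a union bound give the second.
\end{proof}

We use the following case of \cite[Theorem 21.1]{Bill}. Let $\xi_k^*$ be a fixed centred, square-integrable function of the i.i.d.\ sequence $(A_k,A_{k-1},\dots)$, and suppose that
\[
\sum_j\|\xi_0^*-\E[\xi_0^*\mid A_0,\dots,A_{-j}]\|_2<\infty .
\]
Then the series $\sigma^2=\sum_k\E\xi_0^*\xi_k^*$ converges absolutely, and if $\sigma^2>0$ the partial sums satisfy Donsker's invariance principle with variance $\sigma^2$. For the sequence in (A4), the $j$th term above is $O(\beta_2^{j/2})$ by \eqref{eq:lip} and \eqref{eq:neg}.

Under (A3), put $\lambda=\alpha+2>1$ and $\nu=e^{\rho(0)S}$.

\begin{lemma}\label{lem:clt}
Assume \textup{(A1)--(A4)}, $|v|_1\le R^{N_0}$, and $|y(w)|,|\Delta(w)|\le R^{2/3}$. Then
\[
y(W_n)=\nu^\lambda\big(y(w)+\sqrt R\,G\big),
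\]
where $\E G^2=O(1)$. Along any sequence of such states with $R\to\infty$, $G$ converges in law to $\mathcal N(0,\sigma_S^2)$, where $\sigma_S^2=\eta\sigma^2\rho(0)^{-1}\int_1^\nu t^{-2\lambda}dt$. In particular, $\sigma_S$ stays in a compact subset of $(0,\infty)$ for $S\ge1$.
\end{lemma}
\begin{proof}
The point $w$ is within $O(R^{2/3})$ of $\pm Re_1$. Put $t_k=R+\eta\rho(0)k$ and $\hat w_k=\pm t_ke_1$, which is the mean-field path on the axis. Lipschitz dependence on the initial point and Lemma~\ref{lem:track} give $t_n=\nu R+O(R^{2/3})$ and $\|W_k-\hat w_k\|_N=O(R^{2/3})$ for every $N$.

At $e_1$, the function $y\circ F$ vanishes, and so do its derivatives along $e_1$ and $\Pi^\perp$. Its derivative along $e_2$ is $\rho(0)+\Omega'(0)=\lambda\rho(0)$. The Taylor remainder at $\hat w_k$ is at most $C|w'-\hat w_k|^2/R^2$ for all $w'$, because $F$ is bounded. Hence
\[
y(F(W_{k'}))=\lambda\rho(0)\,y(W_k)/t_k+O_{L^2}(R^{-2/3}).
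\]
Also $\|r_k\|_2=O(\ell/R)$, by \eqref{eq:rem} and Lemma~\ref{lem:track}.

The differences $\xi_k(W_{k'})-\xi_k(\hat w_k)$ have $L^2$ norm $O(R^{-1/3})$, and they are martingale differences along residue classes. Their sums with bounded deterministic weights are therefore $O_{L^2}(R^{1/6}\sqrt\ell)$. Moreover $y(\xi_k(\hat w_k))=\pm\xi_k^*+O_{L^2}(\beta_2^{\ell/2})$.

Thus \eqref{eq:dec} gives a linear recursion for $y(W_k)$ with multipliers $1+\eta\lambda\rho(0)/t_k$. Their product from time $k$ to time $n$ is $(t_n/t_k)^\lambda(1+O(1/R))$. Solving the recursion,
\[
y(W_n)=\nu^\lambda\Big(y(w)\mp\eta\sum_{k<n}(t_k/R)^{-\lambda}\xi_k^*\Big)+O_{L^2}(R^{1/3}).
\]
Summability of the covariances bounds $\E G^2$. The invariance principle and summation by parts give the limit.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

We first treat part (2). Call a state \emph{regular} if $|v|_1\le R^{N_0}$ and $|\Delta(w)|\le R^{5/8}$. Let $z$ be the projection of $w$ onto $\Pi$, and put $T(w)=|\Delta(w)|/(1+|w|)^{3/5}$. Take $S$ so large that $Ce^{-cS}\le1/8$ in (A2). Lemma~\ref{lem:track} and \eqref{eq:adam} give three facts:
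\begin{align}
T(W_n)&\le\tfrac14T(w)+o(1)&&\text{on $\mathcal E$, if $|v|_1\le R^{N_0}$};\label{eq:T}\\
W_n&=\Phi_Sz+O(R^{5/8})&&\text{on $\mathcal E$, from a regular state};\label{eq:planar}\\
|v_k|_1&\le\beta_2^k|v|_1+CR^2+B_k'&&\text{for $k\le n$, from any state}.\label{eq:v}
\end{align}
Here $B_k'$ has moments bounded uniformly in $k$.

\paragraph{Step 1: a Lyapunov function for the planar flow.}
Suppose $0<\alpha'<\alpha$. Put $p=\alpha'+1$, and choose $q\in(0,1)$ with $p<q(\alpha+1)$. Let $V_0(w)=|w|^{p+q}|y(w)|^{-q}$. On $\Pi$,
\[
\frac{d}{ds}\log V_0(\Phi_sz)=p\rho(\theta)-q\Omega(\theta)\cot\theta .
\]
Near the axis this is close to $p\rho(0)-q\Omega'(0)<0$. After leaving a small angular neighbourhood of the axis, a trajectory enters $[\theta_1,\theta_2]$ (modulo $\pi$) in bounded time and stays there. In that arc, $|\Phi_sz|$ decays exponentially and $|\sin\theta|$ is bounded below. Hence, for $z\in\Pi$ with $y(z)\ne0$,
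\begin{equation}\label{eq:V0}
V_0(\Phi_Sz)\le Ce^{-cS}V_0(z),
\end{equation}
with constants independent of $S$. Also $|y(\Phi_Sz)|\ge c_S|y(z)|$, because $|y(F(z))|\le C|y(z)|/|z|$.

\paragraph{Step 2: removing the singularity on the axis.}
Let
\[
V_1(w)=|w|^{p+q}\big(|y(w)|+|w|^{1/2}\big)^{-q},\qquad V_1(0)=0.
\]
For $R\ge1$ we have $cR^p\le V_1(w)\le R^{p+q/2}$. We claim that if $S$ is large enough, then $\E V_1(W_n)\le\frac14V_1(w)$ for all regular states with $R$ large. Since $V_1(W_n)$ is at most polynomial in $R$, the complement of $\mathcal E$ is negligible.

If $|y(w)|>R^{2/3}$, the error in \eqref{eq:planar} is $o(|y(\Phi_Sz)|)$. So $V_1(W_n)\le(1+o(1))V_0(\Phi_Sz)$ on $\mathcal E$. Also $V_0(z)=(1+o(1))V_1(w)$, and \eqref{eq:V0} proves the claim in this case.

If $|y(w)|\le R^{2/3}$, put $u=y(w)/\sqrt R$. By Lemma~\ref{lem:clt}, on $\mathcal E$,
\[
\frac{V_1(W_n)}{V_1(w)}=(1+o(1))\,\nu^{p+q}\,\frac{(1+|u|)^q}{(\nu^{1/2}+\nu^\lambda|u+G|)^q}.
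\]
This is at most $C(1+|G|)^q$, so it is uniformly integrable. Take any sequence of such states with $R\to\infty$, and pass to a subsequence on which $u$ converges in $[-\infty,\infty]$. The limit of the expected ratio is at most
\[
\nu^{p+q-q\lambda}\,\sup_{u\in\R}\ (1+|u|)^q\,\E|u+\sigma_S\mathcal N|^{-q},
\]
where $\mathcal N$ is standard normal. Since $q<1$, the supremum is bounded uniformly in $S\ge1$. The exponent $p+q-q\lambda=p-q(\alpha+1)$ is negative. This proves the claim, and we fix such an $S$.

\paragraph{Step 3: existence and the upper bound.}
Put $N=40(p+q)$ and $N_0=4N+4$, and define
\[
V=V_1+V_2+V_3,\qquad V_2=T(w)^N,\qquad V_3=|v|_1^{1/4}.
\]
For large $R$, \eqref{eq:v} gives $\E V_3(Z_n)\le\frac14V_3+CR^{1/2}$. If $|v|_1\le R^{N_0}$, then \eqref{eq:T} gives $\E V_2(W_n)\le\frac14V_2+1$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $|v|_1>R^{N_0}$, then $V_3>R^{N+1}$, which dominates $V_1(W_n)+V_2(W_n)=O(R^N)$.
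\item If $|v|_1\le R^{N_0}$ and $|\Delta(w)|>R^{5/8}$, then $V_2\ge cR^{p+q}$, which dominates $V_1(W_n)=O(R^{p+q/2})$.
\item Otherwise the state is regular, and Step 2 applies.
\end{itemize}
Since $V_1\ge cR^p$ with $p>1$, we obtain $\E V(Z_n)\le\frac12V(Z_0)$ in all cases once $R\ge R_0$. For $R<R_0$, let a block be a single step; then $\E V(Z_1)\le\beta_2^{1/4}V(Z_0)+C$. Therefore the endpoints $\tau_j$ of successive blocks satisfy $\E V(Z_{\tau_j})\le e^{-cj}V(Z_0)+C$.

Let $f(w,m,v)=|w|^{\alpha'}+|v|_1^{\min(\alpha'/2,1/4)}$. By \eqref{eq:v}, the expected sum of $f$ over a block is at most $C(1+V)$, with $V$ evaluated at the start of the block. Since $\tau_j\ge j$,
\begin{equation}\label{eq:ces}
\frac1M\sum_{k<M}\E f(Z_k)\le C+\frac{CV(Z_0)}M .
\end{equation}
The sublevel sets of $f$ in $\mathcal S$ are compact, so the Krylov--Bogolyubov theorem gives a stationary distribution. Now let $\pi$ be any stationary distribution. Apply \eqref{eq:ces} to $f\wedge L$, integrate over $Z_0\sim\pi$, and let $M\to\infty$ using the reverse Fatou lemma. This gives $\pi(f\wedge L)\le C$ for all $L$. Thus $\E|W_\infty|^{\alpha'}<\infty$ for every $\alpha'<\alpha$, and Markov's inequality gives the upper bound.

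\paragraph{Step 4: long excursions.}
Now let $\alpha>-1$ be arbitrary. Take $N_0=10$, and let $S$ be large enough that \eqref{eq:T} holds and $\nu\ge4$. As the angle of $z\in\Pi$ to the axis tends to zero, $|\Phi_Sz|/|z|\to\nu$ and $y(\Phi_Sz)/y(z)\to\nu^\lambda$. By \eqref{eq:T}--\eqref{eq:v}, there is therefore $\theta_0>0$ with the following property. From a regular state with $|y(w)|\le\theta_0R$ and $R$ large, with probability $1-O(1/R)$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|W_k|\ge R/2$ throughout the block, and the block ends in a regular state with radius in $[\nu R/2,2\nu R]$;
\item if $|y(w)|>R^{2/3}$, then $|y(W_n)|\le4\nu^\lambda|y(w)|$.
\end{enumerate}

Call a regular state \emph{aligned} if $|y(w)|\le\sqrt R$. From an aligned state, the block ends in an aligned state if (a) holds and $|u+G|\le\nu^{1/2-\lambda}/\sqrt2$, where $|u|\le1$. By Lemma~\ref{lem:clt}, for large $R$ this has probability at least $c_1\nu^{1/2-\lambda}$, with $c_1>0$ independent of $S$. Starting from an aligned state of radius at least $R_0$, we can thus remain aligned for $i$ blocks with probability at least $(c_1\nu^{1/2-\lambda})^i$. The radius is then some $R_*\ge(\nu/2)^iR_0$.

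Next, run $j$ further blocks. Require (a) in each, and require that after $h$ of them
\[
|y|\le y_h:=B(4\nu^\lambda)^h\sqrt{R_*}.
\]
After $h$ successes, the radius $R$ lies in $[(\nu/2)^hR_*,(2\nu)^hR_*]$. Hence $y_h/R\le B(8\nu^{\lambda-1})^hR_*^{-1/2}$. This is at most $\theta_0$ for all $h\le j$ provided that $R_0\ge(B/\theta_0)^2$ and
\[
i=\lceil\kappa_Sj\rceil,\qquad \kappa_S=\frac{2\log(8\nu^{\lambda-1})}{\log(\nu/2)}.
\]
Use (b) when $|y|>R^{2/3}$, and Lemma~\ref{lem:clt} with Chebyshev's inequality otherwise. The next block then fails with probability at most
\[
C/R+CR/y_h^2\le C2^{-h}(R_0^{-1}+B^{-2}).
\]
Choosing $B$ and then $R_0$ large makes the total failure probability at most $1/2$.

Altogether, the chain reaches radius $(\nu/2)^{i+j}$, without going below $R_0/2$, with probability at least $\frac12(c_1\nu^{1/2-\lambda})^i$. As $S\to\infty$, we have $\kappa_S\to2(\lambda-1)$, and so
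\[
\frac{\kappa_S}{1+\kappa_S}\cdot\frac{\log(\nu^{\lambda-1/2}/c_1)}{\log(\nu/2)}\longrightarrow\lambda-1=\alpha+1 .
\]
Given $t$, choose the least $j$ with $(\nu/2)^{i+j}\ge2t$. We conclude as follows. For every $\iota>0$, all large $R_0$ and all large $t$, an aligned state of radius at least $R_0$ leads to radius $2t$, without going below $R_0/2$, with probability at least $t^{-\alpha-1-\iota}$.

\paragraph{Step 5: the lower bound.}
Let $(Z_k)_{k\in\mathbb Z}$ be stationary. Choose $R_1$ such that $\mathcal K=\{|w|\le R_1,\ |v|_1\le R_1\}$ has positive probability. Take $R_0>2R_1$ large, and take $M,p_0$ from (A5). An \emph{excursion} is a maximal interval of times with $|W_k|>R_1$. Let $\mathcal G_k$ be the event that $Z_k\in\mathcal K$ and that $k+M$ belongs to an excursion reaching radius $2t$. By (A5) and Step 4, $\Pp(\mathcal G_0)\ge ct^{-\alpha-1-\iota}$.

Let $J(k,l)$ indicate that $\mathcal G_k$ occurs, that $l$ lies in the excursion containing $k+M$, and that $|W_l|>t$. Since steps are bounded, $\sum_lJ(0,l)\ge ct$ on $\mathcal G_0$. On $\mathcal G_k$ the excursion begins in $(k,k+M]$, so $\sum_kJ(k,0)\le M\mathbf 1\{|W_0|>t\}$. By stationarity the two sums have the same expectation. Hence
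\[
\Pp(|W_0|>t)\ge ct^{-\alpha-\iota}
\]
for all large $t$. For $\alpha>0$ this is the required lower bound. For $\alpha<0$ and small $\iota$ it is impossible, so no stationary distribution exists.

\paragraph{Part (1).}
By compactness and homogeneity, every trajectory halves its norm within a uniformly bounded time. Thus $|\Phi_sw|\le Ce^{-cs}|w|$. For large $S$ and $R$, Lemma~\ref{lem:track} gives $\E|W_n|^p\le\frac14R^p$ whenever $|v|_1\le R^{N_0}$. Step 3 now applies for every $\alpha'>0$, with $V_1=|w|^{\alpha'+1}$ and $V_2=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We complete the definition of \eqref{eq:design} and verify (A1)--(A5).

\paragraph{Step 1: the function $D$.}
For a bounded non-atomic real random variable $G$ with independent copies $G_j$, put $\mathsf u(G)=\E U(G_0,G_1,\dots)$. Expanding $\mu$ gives $\mathsf u(G)=\E\psi_G(G)$, where
\[
\psi_G(x)=(1-\beta_1)\sum_j\beta_1^j\,\E\frac{x}{\sqrt{\Sigma_j+(1-\beta_2)\beta_2^jx^2}},\qquad \Sigma_j=(1-\beta_2)\sum_{k\ne j}\beta_2^kG_k^2 .
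\]
The function $\psi_G$ depends only on the law of $|G|$. It is bounded, odd and strictly increasing, and $\psi_G(x)/x$ is strictly decreasing for $x>0$.

Let $\psi=\psi_{\cos\varphi}$ and $\hat\psi_n=\E[\psi(\cos\varphi)\cos n\varphi]$. Clearly $\hat\psi_1>0$. Writing $x=\cos\varphi$,
\[
\hat\psi_3=\E\Big[\frac{\psi(x)}x\,x^2(4x^2-3)\Big]<0.
\]
Indeed, $\E[x^2(4x^2-3)]=0$, and subtracting from $\psi(x)/x$ its value at $\sqrt3/2$ makes the integrand negative. Identifying $\R^2$ with $\mathbb C$, define
\begin{equation}\label{eq:D}
D(\varphi)=a\,e^{\mathrm i\varphi}/\hat\psi_1-e^{3\mathrm i\varphi}/\hat\psi_3,\qquad |a|\le1 .
\end{equation}
We restrict to $0\le\delta\le\delta_0$, where $\delta_0>0$ is such that $\delta_0|D|\le1/2$ for all $|a|\le1$.

\paragraph{Step 2: the limit $K\to\infty$.}
Let $\hat w(\theta)\in\Pi$ have every copy equal to $(\cos\theta,\sin\theta)$. For a copy $l$, a coordinate $i\in\{1,2\}$ and $t\in\R$, put $\chi=\mathbf 1\{I=l\}$ and
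\begin{equation}\label{eq:G}
G=t+(A\hat w(\theta))^l_i=t+\big(s_i+K\chi(r_i-s_i)\big)\cos(\varphi-\theta)+O(1/K).
\end{equation}
The error bound is deterministic and also holds for the derivative in $\theta$. Define $h_i(t,\theta)=\mathsf u(G)$. This does not depend on $l$ or $\vartheta$. For $K=\infty$, use $G=t+s_i\cos(\varphi-\theta)$.

From \eqref{eq:G}, $\Pp(|G|\le\iota)\le1/K+C\sqrt{\iota+1/K}$. This is at most $\beta_2^2$ for small $\iota$ and $K\ge K_0$. By Lemma~\ref{lem:neg}, the history $g=(G_0,G_1,\dots)$ satisfies
\begin{equation}\label{eq:unif}
\E\|g\|_\Hh^{-2}\le C
\end{equation}
uniformly in $t,\theta,\delta,a$ and $K_0\le K\le\infty$, even after conditioning on one sample.

We claim that $h_i$, $\partial_th_i$ and $\partial_\theta h_i$ are jointly continuous in $(t,\theta,\delta,a,K)$, including at $K=\infty$. Realize $s_i$ as the sign of $\delta D_i(\varphi)-\mathcal U_i$, with $\mathcal U_i$ uniform on $[-1,1]$. Then $s_i$ converges almost surely along any convergent sequence of parameters. The terms containing $\chi$ contribute at most $C\Xi$ to the $\Hh$-norms of $g$ and its first derivatives, where
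\[
\Xi=\sum_j\beta_2^{j/2}K\chi_j .
\]
As $K\to\infty$, $\Xi\to0$ in probability: the first $J$ terms vanish with probability at least $1-J/K$, and the rest have mean $O(\beta_2^{J/2})$. Hence $g$ converges in probability, and $h_i$ is continuous.

For either derivative, $\partial h_i=\E[DU(g)\,\partial g]$. The uniformly bounded part of $\partial g$ passes to the limit by \eqref{eq:unif}; for fixed $K$ this is all of $\partial g$. As $K\to\infty$, the remaining part contributes at most
\[
C\,\E\big[\Xi/\|g\|_\Hh\big]=C\sum_j\beta_2^{j/2}\,\E\big[\|g\|_\Hh^{-1}\,\big|\,\chi_j=1\big].
\]
Given $\chi_j=1$, we have $|G_j|\to\infty$ in probability. By \eqref{eq:unif}, the conditional expectations are uniformly bounded and each tends to zero. This proves the claim.

Since $\E\Xi\le C$, comparison with a constant history in \eqref{eq:lip} also gives
\begin{equation}\label{eq:large}
|h_i(t,\theta)-\operatorname{sign}t|\le C/|t|,
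\end{equation}
uniformly in the other parameters.

\paragraph{Step 3: choice of $\delta$.}
For $\delta=0$ and $K=\infty$, both $h_i$ equal the odd function $h^0(t)=\mathsf u(t+\cos\varphi)$. With $\psi_t=\psi_{t+\cos\varphi}$, symmetry gives
\[
h^0(t)=\tfrac12\E[\psi_t(\cos\varphi+t)-\psi_t(\cos\varphi-t)]>0\qquad\text{for }t>0 .
\]
For $0\le t\le1$ and $|x|\le2$, the term $j=0$ of $\psi_t$ has derivative at least $(1-\beta_1)8^{-3/2}\E\Sigma_0\ge c$. So $(h^0)'(0)>0$.

Use closeness of $\partial_th_i$ to $(h^0)'$ near $t=0$. Elsewhere, use uniform closeness of $h_i$ to $h^0$, which follows from Step 2 and \eqref{eq:large}. We obtain $c_*>0$ such that, for all small $\delta$, all large $K$ and all $t,\theta,a$,
\begin{equation}\label{eq:mono}
\operatorname{sign}(t)\,\big(h_i(t,\theta)-h_i(0,\theta)\big)\ge c_*\min(|t|,1).
\end{equation}
Fix such a $\delta>0$.

\paragraph{Step 4: choice of $K$ and $a$; conditions (A1) and (A3).}
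For $w\ne0$, each coordinate of $Aw$ is a non-constant polynomial in $\zeta$, given the other variables. This proves (A1).

The law of $x$ is invariant under permutations of the copies. It is also invariant under the reflection $\mathsf R$ that negates the second coordinate of every copy, since $D_1$ is even and $D_2$ is odd. The matrix $Q$ commutes with these maps, and hence so does $F$. Take $e_1=K^{-1/2}\hat w(0)$ and $e_2=K^{-1/2}\hat w(\pi/2)$. Then $\Pi$ is invariant and $\Omega(0)=0$. Every copy of $F(\hat w(\theta))$ equals $-(h_1,h_2)(0,\theta)$.

At $K=\infty$ and $t=0$, the variable $|G|$ has the law of $|\cos\varphi|$. Therefore
\[
-(h_1,h_2)(0,\theta)=-\delta\,\E[D(\varphi)\psi(\cos(\varphi-\theta))]=\delta(e^{3\mathrm i\theta}-ae^{\mathrm i\theta}),
\]
which is \eqref{eq:petal}. By Step 2, $(\rho,\Omega)/(\delta\sqrt K)$ converges to $(\cos2\theta-a,\sin2\theta)$ in $C^1$, uniformly in $a$.

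Choose $[a_-,a_+]\subset(-1,1)$ with $(\alpha-1)/(\alpha+1)$ in its interior. Choose $\theta_1\in(0,\pi/2)$ with $\cos2\theta_1<a_-$, and put $\theta_2=\pi-\theta_1$. For large $K$, condition (A3) holds for all $a\in[a_-,a_+]$. Moreover, $\Omega'(0)/\rho(0)-1$ is continuous in $a$ and uniformly close to $(1+a)/(1-a)$. Fix such a $K\geq 2$. By the intermediate value theorem, fix $a$ so that $\Omega'(0)/\rho(0)-1=\alpha$. These choices do not involve $\vartheta$, $\eta$ or $\varepsilon$.

\paragraph{Step 5: choice of $\vartheta$; condition (A2).}
Put
\[
\omega=\max_{i,l,l'}(w_i^l-w_i^{l'}),\qquad |w|_*=\max(\omega,\vartheta|\bar w|).
\]
Then $\omega\asymp|\Delta(w)|$, and $|\cdot|_*$ is a norm. Suppose $\omega>0$, and let $(i,l,l')$ attain the maximum. Writing $\Delta^l_i=w^l_i-\bar w_i$, we have $\Delta_i^l\ge\omega/K$ and $\Delta_i^{l'}\le-\omega/K$. We show that, for small $\vartheta$,
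\begin{equation}\label{eq:sync}
F_i^l(w)-F_i^{l'}(w)\le-c_2\,\omega/|w|_*,\qquad c_2=\min(c_*/2,1).
\end{equation}
The implied constants in the next two paragraphs do not depend on $\vartheta$.

Suppose $\omega\le\vartheta|\bar w|$, and let $\theta$ be the angle of $\bar w$. Then $(Aw)_i^l/|\bar w|$ differs by $O(\omega/|\bar w|)$ from \eqref{eq:G} with $t=\vartheta^{-2}\Delta_i^l/|\bar w|$, and similarly for $l'$. By \eqref{eq:lip}, \eqref{eq:unif} and \eqref{eq:mono}, the left side of \eqref{eq:sync} is at most
\[
-c_*\min\Big(\frac{\omega}{\vartheta^2|\bar w|},1\Big)+O\Big(\frac\omega{|\bar w|}\Big)\le-\big(c_*-O(\vartheta)\big)\frac{\omega}{\vartheta|\bar w|}.
\]

Suppose instead $\omega\ge\vartheta|\bar w|$. Then
\[
(Aw)_i^l=\vartheta^{-2}\Delta_i^l+O(\omega/\vartheta)=\vartheta^{-2}\Delta_i^l\,(1+O(\vartheta))
\]
for every sample, and similarly for $l'$. By \eqref{eq:lip}, the left side of \eqref{eq:sync} is $-2+O(\vartheta)$. This proves \eqref{eq:sync}.

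Along $\dot w=F(w)$, the upper right derivative of $\log\omega$ is therefore at most $-c_2/|w|_*$, while $\bar w$ moves at speed at most $\sqrt2\,\Gamma$. Now
\[
\omega/|w|_*^{3/5}=\min\{\omega^{2/5},\ \omega(\vartheta|\bar w|)^{-3/5}\}.
\]
Fix $\vartheta$ so small that also $\sqrt2\,\Gamma\vartheta\le c_2$. Whichever branch attains the minimum, its logarithm has upper right derivative at most $-\frac25c_2/|w|_*$. Changing time to that of $\Phi_s$ and using equivalence of norms gives (A2).

\paragraph{Step 6: condition (A4).}
The linear functional $h\mapsto y(DF(e_1)h)$ is invariant under permutations of the copies, so it vanishes on $\Pi^\perp$.

Replacing one covariate $x_j$ by $\mathsf Rx_j$ negates $(A_je_1)^l_2$ for all $l$ at once. We may therefore write $(A_je_1)_2^l=\epsilon_j\gamma_j^l$, where the $\epsilon_j$ are independent fair signs, independent of the i.i.d.\ vectors $\gamma_j$. Then $\xi_k^*=\sum_{j\le k}\epsilon_jc_{k,j}$, where
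\[
c_{k,j}=\frac{(1-\beta_1)\beta_1^{k-j}}{\sqrt K}\sum_l\frac{\gamma_j^l}{\|(\gamma_k^l,\gamma_{k-1}^l,\dots)\|_\Hh}.
\]
These coefficients are bounded by $C(\beta_1/\sqrt{\beta_2})^{k-j}$. Summing covariances and using stationarity gives
\[
\sigma^2=\E\Big(\sum_{k\ge0}c_{k,0}\Big)^2 .
\]
With positive probability, the sample at time zero has $|r_2-s_2|<1/(2K)$. Then all the $x_2^l$ have the same sign, so all the $\gamma_0^l$ are nonzero and have the same sign. On this event $\sum_kc_{k,0}\ne0$. Hence $\sigma^2>0$.

\paragraph{Step 7: condition (A5).}
Let $x^\pm$ be the value of $x$ at $\varphi=0$, $s=(1,\pm1)$, $I=1$ and $\zeta=0$. Both points lie in the support of $x$. The first coordinate of every copy is $1$. The second coordinates are nonzero, and are opposite in $x^+$ and $x^-$.

Consider the event that, for all $k<M$, $x_k$ is within $M^{-2}$ of $x^+$ for even $k$ and of $x^-$ for odd $k$, and $Y_k\in[M^3,M^3+1]$. It has positive probability and does not depend on the initial state. On this event, uniformly over initial states in a compact set, $|W_k|=O(M)$ and
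\[
g_k=-K^{-1/2}M^3\big(x^\pm+O(M^{-2})\big).
\]
Compare with the two-periodic history using \eqref{eq:lip}. Up to an error $O(M^{-2}+\beta_2^{k/2})$, the first coordinates of $u_k$ equal $-1$, and the second coordinates alternate between $\pm(1-\beta_1)/(1+\beta_1)$. Hence $W_M=\eta M\hat w(0)+O(1)$ and $|v_M|_1=O(M^6)$. Taking $M$ large proves (A5), for every $\eta,\varepsilon>0$. Part (2) of the theorem now follows from Theorem~\ref{thm:general}.

\paragraph{Step 8: SGD.}
For the stated step sizes, $\|\mathrm{Id}-\gamma A\|\le1-\gamma K^{-2}<1$ almost surely. The unique stationary distribution of SGD is the law of
\[
\gamma\sum_{k\ge0}(\mathrm{Id}-\gamma A_0)\cdots(\mathrm{Id}-\gamma A_{k-1})X_kY_k .
\]
Given the covariates, this is a centred Gaussian vector whose covariance is bounded by a deterministic constant. This proves part (1). \qed

\end{document}
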